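\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{The Volume and the Boundary of Kernel Predictive Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Drawing repeatedly from a kernel density estimate, and adding each draw to the data, produces a random limiting measure. For light-tailed kernels this measure is known to have compact support under the classic estimator, though it need not under the recursive one. We determine how far the compactness theorem can be pushed in two directions. We work on $\R^d$, with bandwidths proportional to $n^{-\delta}$ for $0<\delta<1/d$, and with continuous, positive, radially nonincreasing kernel densities of finite mean. First, both limits are carried by sets of finite volume if the kernel has a finite moment of order $1/\delta-d$, and otherwise both are equivalent to Lebesgue measure. For the usual choice $\delta=1/(d+4)$, the threshold is the fourth moment in every dimension. Second, if the kernel has a finite moment of order greater than $1/\delta$, the compact support of the classic limit is the closure of its interior, but it has uncountably many components and a boundary of Hausdorff dimension strictly between $d-1$ and $d$. We identify this dimension through an eigenvalue problem.
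\end{abstract}

\section{Introduction}\label{sec-intro}

A prediction rule assigns to each finite sample a distribution for the next observation. If these distributions converge weakly along almost every path, the law of the limit serves as a prior, and its conditional law given the data serves as a posterior \citep{fong,fortini}. Whatever the limit does almost surely is therefore an assumption made by the user of the rule, and no amount of data will revise it.

\citet{hilbert} studied the rules given by the classic kernel density estimator (KDE) and by the recursive estimator of \citet{wolverton}. For a probability measure $K$ on $\R^d$ and bandwidths $h_n>0$, they are
\begin{align}\label{eq-rules}
P_n(B)=\frac1n\sum_{i=1}^nK\Big(\frac{B-X_i}{h_n}\Big),\qquad
\tilde P_n(B)=\frac1n\sum_{i=1}^nK\Big(\frac{B-\tilde X_i}{h_i}\Big).
\end{align}
That paper proves that if $h_n=O(n^{-\delta})$ with $\delta>0$ and $K$ has a finite mean, then $P_n$ and $\tilde P_n$ almost surely have weak limits $P$ and $\tilde P$. It also proves that $P$ has compact support when $K$ has a finite moment of some order $q>1/\delta$, and shows by example that $\tilde P$ need not. \citet{hilbertetal} went further for $h_n\propto n^{-\delta}$, $\delta<1$. On the line, they showed that the observations are unbounded when the moment of order $1/\delta$ is infinite, and that $P$ is absolutely continuous for bounded symmetric unimodal kernels. They also obtained uniform convergence of the densities for a class of smooth kernels when $\delta<1/(2d)$. Boundedness of related discounted sums on trees is studied by \citet{aidekon} and \citet{zhang}.

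These results leave two questions about compactness. Does any form of it survive for heavier tails, or for the recursive rule? And when the support is compact, is it a reasonable set, such as a finite union of intervals? In this work we answer both, for $h_n\propto n^{-\delta}$ with $\delta<1/d$ and for positive radial kernels as specified in Section~\ref{sec-main}. The property that survives is finite volume. It holds for both rules, exactly when the moment of order $1/\delta-d$ is finite. The answer to the second question is negative throughout the range $q>1/\delta$ of the compactness theorem. We prove that the boundary of the support has dimension greater than $d-1$, and we match the lower bound with an upper bound.

Two ideas come from elsewhere. \citet{mmp} expressed the dimension of the boundary of the support of one-dimensional super-Brownian motion through the leading eigenvalue of a killed Ornstein--Uhlenbeck operator. From them we take the plan of killing an operator by means of a hitting probability, and of bounding its eigenvalue using the nonlinear equation that this probability solves. Our construction of interior points adapts a branching argument known for random self-similar sets; see \citet{dekking}.

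\section{Volume and Boundary of the Limit}\label{sec-main}

Throughout we make the following assumptions.
\begin{itemize}
\item[(A)] $h_n=bn^{-\delta}$ with $b>0$ and $0<\delta<1/d$. The kernel $K$ has a continuous, strictly positive density $k$ that is a nonincreasing function of $\|y\|$, and $Y\sim K$ satisfies $\E\|Y\|<\infty$.
\end{itemize}
We write $\alpha=1/\delta$, so that $\alpha>d$. Let $Y_n\sim K$ and $M_n\sim\mathrm{Unif}\{1,\dots,n\}$ all be independent. The two processes start from $X_1=\tilde X_1=0$ and evolve by
\begin{align*}
X_{n+1}=X_{M_n}+h_nY_n,\qquad \tilde X_{n+1}=\tilde X_{M_n}+h_{M_n}Y_n .
\end{align*}

\begin{theorem}[Finite volume or everything]\label{thm-volume}
Assume (A).
\begin{itemize}
\item[(a)] If $\E\|Y\|^{\alpha-d}<\infty$, then almost surely each of $P$ and $\tilde P$ gives mass one to a random open set of finite Lebesgue measure.
\item[(b)] If $\E\|Y\|^{\alpha-d}=\infty$, then almost surely each of $P$ and $\tilde P$ has a density that is positive almost everywhere on $\R^d$.
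\end{itemize}
\end{theorem}

\begin{theorem}[Fractal boundary]\label{thm-boundary}
Assume (A), and suppose $\E\|Y\|^q<\infty$ for some $q>\alpha$. Let $V$ be the support of $P$, and let $D=D(d,\delta,k)$ be the constant in \eqref{eq-D} below. Then
\[
d-1<D<d .
\]
Almost surely, $V$ is the closure of its interior and $\dim_H\partial V=D$. Almost surely, the set of points that are by themselves connected components of $V$ also has Hausdorff dimension $D$. For a fixed kernel with a finite moment of some order greater than $d$, we have $D\to d$ as $\delta\uparrow1/d$.
\end{theorem}

To define $D$, consider a tree whose root $o$ has position $x_o=0$ and scale $r_o=1$. The children of each vertex are indexed by the points $(\rho,y)$ of an independent Poisson process on $(0,1)\times\R^d$ with intensity $\alpha\rho^{-1}k(y)\,d\rho\,dy$. A vertex $v$ with mark $(\rho_v,y_v)$ and parent $v^-$ has
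\begin{align}\label{eq-tree}
r_v=\rho_vr_{v^-},\qquad x_v=x_{v^-}+r_vy_v .
\end{align}
Let $A$ be the closure of the set of positions, and put $u(y)=\bP(y\notin A)$. For $s\ge d-1$ define
\begin{align}\label{eq-L}
\cL_sf(z)=\alpha\int_0^1\rho^{s-1}\int(uf)\big(\rho(z+y)\big)\,k(y)\,dy\,d\rho .
\end{align}
This operator acts on the Banach space of continuous functions with norm $\sup|f|/w$, where $w(z)=1+\|z\|^{q-d+1}$. With $\Lambda(s)$ its spectral radius, set
\begin{align}\label{eq-D}
D=\inf\{s\ge d-1:\Lambda(s)<1\}.
\end{align}
In particular, $D$ does not depend on the bandwidth constant $b$.

For the common choice $\delta=1/(d+4)$, the threshold in Theorem~\ref{thm-volume} is the fourth moment, whatever the dimension. With a Gaussian or $t_5$ kernel, both limits vanish outside a set of finite volume. With a $t_4$ kernel, both have densities that are positive almost everywhere. On the line, the $t_5$ kernel gives unbounded observations but a limit of finite volume.

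Theorem~\ref{thm-boundary} shows that compactness cannot be upgraded to convexity, connectedness, finitely many components or a Lipschitz boundary. With the Gaussian kernel and $h_n=bn^{-1/5}$ on the line, the support contains intervals, has infinitely many gaps, and has a boundary of dimension strictly between $0$ and $1$.

The first observations have a positive joint density, and both rules commute with translations. Hence both theorems also describe the posterior given $x_1,\dots,x_m$, for every $m$ and Lebesgue almost every data set.

\section{Proofs}\label{sec-proof}

\subsection{Notation}

Open and closed balls are written $B(x,r)$ and $\bar B(x,r)$. Positive constants $c,C$ may change from line to line. Let $\F_n=\sigma(M_j,Y_j:j<n)$. We call the index $n+1$ a child of $M_n$, and count each vertex of a tree among its own ancestors and descendants. The measures \eqref{eq-rules} are within $O(n^{-\delta})$ of the empirical measures in the bounded Lipschitz metric, so the empirical measures also converge to $P$ and $\tilde P$.

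We need a monotone family of trees like \eqref{eq-tree}. For $0<a\le2$ put $k_a(y)=a^dk(y/a)$. This function increases with $a$, and it is $a^{2d}$ times the density of $aY$. Index the children of each vertex by a Poisson process of points $(\rho,y,\xi)$ on $\{0<\rho<1,\ 0<\xi<k_2(y)\}$, with intensity $\alpha\rho^{-1}d\rho\,dy\,d\xi$. Define scales and positions by \eqref{eq-tree}.

The edge from $v^-$ to $v$ is an \emph{$a$-edge} if $\xi_v<k_a(y_v)$. Let $\T_a$ consist of the vertices joined to $o$ by $a$-edges. Let $A_a(v)$ be the closure of the positions of the descendants joined to $v$ by $a$-edges, and put $A_a=A_a(o)$, so that $A=A_1$. The \emph{frame} of $v$ is the coordinate $x\mapsto(x-x_v)/r_v$. In this frame $A_a(v)$ is a copy of $A_a$.

A vertex $v$ of generation $|v|=n$ has ancestors $o=v_0,\dots,v_n=v$. For $j<n$, its $j$th \emph{side tree} is the tree below $v_j$ with $v_{j+1}$ and its descendants deleted. We use two standard identities.
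\begin{itemize}
\item[(M1)] The expectation of a sum over $\{v\in\T_a:|v|=n\}$ is obtained by integrating the marks $(\rho_j,y_j)$ of $v_1,\dots,v_n$ against $\prod_j\alpha\rho_j^{-1}k_a(y_j)\,d\rho_j\,dy_j$. Inside the integral, the $n$ side trees and the tree below $v$ are independent copies of the whole tree. This is the Mecke formula \citep[Theorem 4.1]{last} applied $n$ times.
\item[(M2)] Put $\beta=\alpha a^{2d}$, and let $F\ge0$ be a function of the path to $v$. Summing (M1) over $n$ gives $\E\sum_{v\in\T_a:\,r_v\ge\eta}F=\eta^{-\beta}\E F$. On the right, the scales along the path are the points in $[\eta,1)$ of a Poisson process $\varrho_1>\varrho_2>\cdots$ with intensity $\beta\,d\rho/\rho$ on $(0,1)$, and the marks $y_j$ are independent copies of $aY$.
\end{itemize}
If $-\alpha\log r_v$ is read as the birth time of $v$, then $\T_a$ is a Yule process of rate $a^{2d}$.

\subsection{Finite volume}

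We prove Theorem~\ref{thm-volume}(a), writing $X$ and $P$ for either process and its limit. Listed in order of decreasing scale, the vertices of $\T_1$ form a uniform recursive tree with independent marks $y_v\sim K$. We use them to generate the process, and write $X_v$ for the observation attached to $v$.

As for any Yule process, $\eta^\alpha\#\{v:r_v\ge\eta\}\to W\in(0,\infty)$ almost surely as $\eta\to0$. So there is a finite random $C_*$ with $h_n\le C_*r_v$ whenever $v$ is the $n$th vertex. In both processes, the bandwidth used on an edge is at most the bandwidth at the index of the parent. Thus for $v$ of generation $n$,
\begin{align*}
\|X_v-X_{v_j}\|\le C_*\,\ell(v_j,v),\qquad \ell(v_j,v)=\sum_{i=j}^{n-1}r_{v_i}\|y_{v_{i+1}}\| .
\end{align*}
For a large constant $L$, let $U=\bigcup_vB(X_v,C_*Lr_v)$.

\emph{The set $U$ has finite volume.} Call $v$ \emph{exposed} if $\ell(v_j,v)+Lr_v>Lr_{v_j}$ for all $j<n$. The ball of a vertex that is not exposed lies in the ball of a strict ancestor. Hence $U$ is the union of the balls of the exposed vertices. By (M1),
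\begin{align*}
\E\sum_{v\text{ exposed}}r_v^d=\sum_{n\ge0}\pi_n,\qquad \pi_n=(\alpha/d)^n\,\bP(\zeta_1,\dots,\zeta_n>L).
\end{align*}
Here $\zeta_0=L$ and $\zeta_{j+1}=\rho\zeta_j+\|Y\|$, where each step uses a fresh $Y$ and a fresh $\rho$ with density $d\rho^{d-1}$ on $(0,1)$.

Put $\nu=\alpha-d$, choose $(\nu-1)_+<\nu'<\nu$, and let $F(\zeta)=\zeta^\nu-\zeta^{\nu'}+1\ge0$. Note that $(\alpha/d)\E\rho^t=\alpha/(d+t)$, which equals $1$ at $t=\nu$ and exceeds $1$ at $t=\nu'$. Since $\E\|Y\|^\nu<\infty$, for $L$ large and all $\zeta\ge L$ we have
\begin{align*}
\frac\alpha d\,\E F(\rho\zeta+\|Y\|)\le\zeta^\nu+O\big(\zeta^{(\nu-1)_+}\big)-\frac{\alpha}{d+\nu'}\,\zeta^{\nu'}\le F(\zeta)-1 .
\end{align*}
So the nonnegative quantity $(\alpha/d)^n\E[F(\zeta_n);\,\zeta_1,\dots,\zeta_n>L]$ drops by at least $\pi_n$ from step $n$ to step $n+1$. Therefore $\sum_n\pi_n\le F(L)$, and $\Leb(U)<\infty$ almost surely.

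\emph{The set $U$ has full mass.} Let $U_\eta=\bigcup_{r_v\ge\eta}\bar B(X_v,C_*Lr_v/2)$, a closed subset of $U$. With $\varrho_0=1$ and the notation of (M2), put $\Xi_j=\sum_{i\ge j}(\varrho_i/\varrho_j)\|y_{i+1}\|$. This sequence is stationary and ergodic, with finite mean. Enlarge $L$ so that $\bP(\Xi_0\le L/2)>0$. For $\eta'<\eta$, (M2) gives
\begin{align*}
(\eta')^\alpha\,\E\,\#\{v:r_v\ge\eta',\,X_v\notin U_\eta\}\le\bP(\Xi_j>L/2\text{ whenever }\varrho_j\ge\eta).
\end{align*}
Let $\eta'\to0$. By the portmanteau theorem and Fatou's lemma, the right side bounds $\E[WP(U^c)]$. It tends to $0$ with $\eta$, by ergodicity. Hence $P(U)=1$ almost surely. \qed

\subsection{Equivalence with Lebesgue measure}

We prove Theorem~\ref{thm-volume}(b), again for both processes at once. Let $\mathcal D_n$ be the set of descendants of the index $n$, and put
\[
\mu_{n,N}=\frac1N\sum_{i\in\mathcal D_n,\,i\le N}\delta_{X_i-X_n}.
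\]
For a compactly supported Lipschitz function $g$, the bounded sequence $\mu_{n,N}(g)$ has conditional drift $O(N^{-1-\delta})$, so it converges. Thus $\mu_{n,N}$ almost surely has a vague limit $\mu_n$. This limit is independent of $\F_n$, its translate by $X_n$ is dominated by $P$, and $\mu_1=P$.

For each $i$, the indices $j<i$ are ancestors of $i$ independently, with probabilities $1/j$ \citep{devroye}. So for $i>n$ we have $\bP(i\in\mathcal D_n)=1/n$ and
\[
\E\big[\|X_i-X_n\|\,\big|\,i\in\mathcal D_n\big]\le\E\|Y\|\Big(h_n+\sum_{j>n}h_j/j\Big)\le Ch_n .
\]
By Markov's inequality and the reverse Fatou lemma, there is a constant $L$ such that
\begin{align}\label{eq-mass}
\E\,\mu_n(\bar B(0,Lh_n))\ge1/(2n)\quad\text{for all }n.
\end{align}

Next let $I,I'$ be independent and uniform on $\{1,\dots,N\}$. When $I\ne I'$, let $J$ be the least index that is an ancestor of exactly one of them. Given the tree and $I,I'$, the difference $X_I-X_{I'}$ has an independent summand distributed as $hY$, with $h\ge h_J$. Its conditional density is therefore at most $k(0)h_J^{-d}$.

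If $I,I'\in\mathcal D_n$ then $J>n$. If moreover $J>m\ge n$, then $I$ and $I'$ have the same last ancestor in $\{1,\dots,m\}$, and it belongs to $\mathcal D_n$. On average $\mathcal D_n$ has $m/n$ elements in that range. In a P\'olya urn started from $m$ balls of different colours, the proportion of any one colour has second moment at most $2/m^2$. So the event has probability at most $2/(nm)$. Summing over $J\in(2^ln,2^{l+1}n]$, $l\ge0$, and using $\delta d<1$, we get
\begin{align*}
\E\,(\mu_{n,N}\otimes\mu_{n,N})\{\|x-x'\|<\epsilon\}\le C\epsilon^dn^{-2}h_n^{-d}+1/N .
\end{align*}
Let $N\to\infty$, average $\mu_n$ over balls of radius $\epsilon/2$, and let $\epsilon\to0$. Fatou's lemma and weak compactness in $L^2$ show that $\mu_n$ has a density $f_n$ with $\E\int f_n^2\le Cn^{-2}h_n^{-d}$. We take $f_n$ to be the lower derivative of $\mu_n$ along balls. Then the density $f=f_1$ of $P$ satisfies $f(x)\ge f_n(x-X_n)$ for every $x$.

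By \eqref{eq-mass} and the Cauchy--Schwarz inequality, $\E\Leb(\{f_n>0\}\cap\bar B(0,Lh_n))\ge ch_n^d$. So there are nonrandom sets $G_n\subseteq\bar B(0,Lh_n)$ with $\Leb(G_n)\ge ch_n^d$, on which $\bP(f_n(y)>0)\ge c$.

Fix $x$, and let $k_0$ be the radial profile of $k$. By tightness, there is a random bounded set that, for all large $n$, contains $X_i$ for at least $n/4$ indices $i\in(n/2,n]$. At step $n$ these indices use bandwidths in $[h_n,2h_n]$. Thus for some finite random $C'$ and all large $n$,
\[
\bP(x-X_{n+1}\in G_{n+1}\mid\F_n)\ge c\,k_0(C'n^\delta).
\]
These bounds have an infinite sum, because $\int k_0(t)t^{\alpha-1}dt$ is a multiple of $\E\|Y\|^{\alpha-d}=\infty$. By the conditional Borel--Cantelli lemma, $x-X_n\in G_n$ infinitely often. At each such time $\bP(f(x)>0\mid\F_n)\ge c$. L\'evy's zero--one law gives $f(x)>0$ almost surely, and Fubini's theorem finishes the proof. \qed

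\subsection{Size and interior of the Poisson set}

From now on assume $\E\|Y\|^q<\infty$ with $q>\alpha$. Fix $a_0\in(1,2]$ with $\alpha a_0^{2d}<q$ and $\alpha a_0^{-2d}>d$, and discard all vertices outside $\T_{a_0}$. Let $R_v$ be the largest norm of a point of $A_{a_0}(v)$ in the frame of $v$, and put $R=R_o$. For $v\ne o$ let $\Delta_v=r_v(\|y_v\|+R_v)$, so that $A_{a_0}(v)\subseteq\bar B(x_{v^-},\Delta_v)$. A \emph{ray} is an infinite line of descent from $o$.

\begin{lemma}\label{lem-size}
We have $\E R^q<\infty$, and there is a constant $L$ for which the following hold almost surely.
\begin{itemize}
\item[(i)] For each $\eta>0$, only finitely many vertices have $\Delta_v>\eta$.
\item[(ii)] For any subtree $S$ containing $o$, each point in the closure of $\{x_v:v\in S\}$ is the position of a vertex of $S$ or the limit of the positions along a ray of $S$.
\item[(iii)] Along every ray $(v_n)$, the limit $x$ satisfies $\|x-x_{v_n}\|\le Lr_{v_n}$ infinitely often.
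\end{itemize}
\end{lemma}

\begin{proof}
Let $\theta=\alpha a_0^{2d}/q<1$. By (M1), $\E\sum_{|v|=n}(r_v\|y_v\|)^q=\theta^n\E\|a_0Y\|^q$. Since $R\le\sum_{n\ge1}\max_{|v|=n}r_v\|y_v\|$, Minkowski's inequality gives $\E R^q<\infty$. Then $\E\sum_v\Delta_v^q<\infty$, which proves (i). By (i), a point of the closure other than $x_o$ lies in the closure of the part of $S$ below a single child of $o$. Iterating gives (ii).

For (iii), let $z_n$ be the point $x$ in the frame of $v_n$, so that $z_{n-1}=\rho_{v_n}(z_n+y_{v_n})$. If $\|z_n\|>L$ for all $n\ge m$, then for all $n>m$,
\[
L<\|z_m\|\le R_{v_n}\prod_{j=m+1}^n\rho_{v_j}\big(1+\|y_{v_j}\|/L\big).
\]
Sum the $q$th power of the right side over all descendants of $v_m$ in generation $n$. The sum has mean $\{\theta\,\E(1+\|a_0Y\|/L)^q\}^{n-m}\E R^q$, which is summable in $n$ if $L$ is large. So almost surely the sum tends to $0$ for every choice of $v_m$, and no such ray exists.
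\end{proof}

\begin{lemma}\label{lem-interior}
With positive probability, $A_{1/a_0}$ contains a fixed ball around $0$. For each $y\ne0$, almost surely on $\{y\in A\}$ we have $y\in\inte A_a$ for some $a<1$.
\end{lemma}

\begin{proof}
Work first in $\T_{1/a_0}$, where $\beta=\alpha a_0^{-2d}>d$. In (M2), the position of the end of the path is $S_\eta=\sum_{\varrho_j\ge\eta}\varrho_jy_j$. The terms with $\varrho_j\le1/2$ have a sum that is bounded in $L^1$, uniformly in $\eta$. Independently, with positive probability exactly one $\varrho_j$ exceeds $1/2$. As $k$ is positive and continuous, $\bP(\|S_\eta-y\|\le\eta/2)\ge c\eta^d$ for $\|y\|\le1$ and $\eta<1/2$. Since $\beta>d$, we can fix $\eta$ so that, for all $\|y\|\le1$, the count
\[
\#\{v:r_v\ge\eta,\ \|x_v-y\|\le\eta/2\}
\]
has mean at least $4$. Its second moment is bounded by that of the Yule population.

Let $E_j$ be the event that every $x\in\bar B(0,\eta/2)$ is within $\eta^j$ of at least $M2^j$ vertices of scale at least $\eta^j$. For any integer $M$, $\bP(E_1)>0$. Given the vertices of scale at least $\eta^j$, their later offspring form independent copies of the tree, scaled by $\eta^j$.

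Take an $\eta^{j+1}/2$-net of $\bar B(0,\eta/2)$ with at most $C\eta^{-dj}$ points. On $E_j$, the number of vertices of scale at least $\eta^{j+1}$ within $\eta^{j+1}/2$ of a net point dominates a sum of $M2^j$ independent counts of the type above. The Chernoff bound, with $e^{-t}\le1-t+t^2/2$ for $t\ge0$, shows that this sum is below $M2^{j+1}$ with probability at most $e^{-cM2^j}$. For large $M$ we have $\sum_jC\eta^{-dj}e^{-cM2^j}<1$, and so $\bP(\bigcap_jE_j)>0$. On that event $\bar B(0,\eta/2)\subseteq A_{1/a_0}$.

Now fix $y\ne0$, which almost surely is not the position of a vertex. If $y\in A$, then by Lemma~\ref{lem-size} infinitely many generations of $\T_1$ contain a vertex $v$ with $\|y-x_v\|\le Lr_v$. Given the tree up to such a generation, $y\in\inte A_{1/a_0}(v)$ with probability at least some $c>0$. Indeed, it suffices that $v$ has a child $v'$ along a $1/a_0$-edge with $\rho_{v'}>1/2$ and $y\in B(x_{v'},\eta r_{v'}/2)\subseteq A_{1/a_0}(v')$. By L\'evy's zero--one law, $y\in\inte A_{1/a_0}(v)$ for some $v\in\T_1$. Finally, $v\in\T_a$ for all $a<1$ close enough to $1$, by continuity of $k$.
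\end{proof}

\subsection{Comparison with the KDE process}

The KDE process is not exactly self-similar, but from a late time onwards it lies between two of our trees.

\begin{lemma}\label{lem-compare}
Let $1<a\le a_0$ and $m\ge1$. The KDE process can be coupled with $m$ independent copies of the tree, independent of $\F_m$, so that the following holds on an event $\Omega_m$ with $\bP(\Omega_m^c\mid\F_m)\le C_a/m$. The observations are exactly the points $X_i+h_mx_v$ with $i\le m$ and $v\in S_i$. Here $S_i$ is a subtree of the $i$th copy of $\T_a$ that contains the root, and that contains every child joined to one of its vertices by a $1/a$-edge.
\end{lemma}

\begin{proof}
Run the process from step $m$ in continuous time, with each observation giving birth at rate one. Let $N_t$ be the population size, so that $N_0=m$. A birth at time $t$ uses the bandwidth $\sigma_th_me^{-\delta t}$, where $\sigma_t=(N_{t-}e^{-t}/m)^{-\delta}$. Let $\Omega_m$ be the event that $1/a\le\sigma_t\le a$ for all $t$. The martingale $N_te^{-t}$ has variance at most $m$, so Doob's inequality gives the bound on $\bP(\Omega_m^c\mid\F_m)$.

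To construct the process, regard a vertex $v$ as proposed at the time $t$ with $r_v=e^{-\delta t}$. Accept it if its parent has been accepted and $\xi_v<\sigma_t^{-d}k(y_v/\sigma_t)$. While $\sigma_t\in[1/a,a]$, this threshold lies between $k_{1/a}(y_v)$ and $k_a(y_v)$, and Poisson thinning gives the correct birth intensities. If $\sigma_t$ leaves the interval, continue with independent randomness.
\end{proof}

We can now identify $V$. It lies in the closure of $\{X_n\}$, because the empirical measures converge to $P$. On $\Omega_m$, Lemma~\ref{lem-size}(i) shows that any closed ball around $X_n$ contains all the descendants of some child of $X_n$. By the P\'olya urn these descendants have a positive limiting frequency, so the ball has positive $P$-mass. Letting $m\to\infty$, we find that $V$ is almost surely the closure of $\{X_n\}$.

Almost surely, every vertex has infinitely many children $v$ along $1/a_0$-edges for which $A_{1/a_0}(v)$ contains a ball, by Lemma~\ref{lem-interior}. On $\Omega_m$ this gives balls in $V$ arbitrarily close to each $X_n$. Hence $V$ is almost surely the closure of its interior.

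\subsection{Upper bound on the dimension}

Write $\cL_s[a,\varphi]$ for the operator \eqref{eq-L} with $k_a$ in place of $k$ and $\varphi$ in place of $u$. Let $E(y)$, $y\in\R^d$, be a jointly measurable family of events concerning the tree, and put $\varphi(y)=\bP(E(y))$.

For a vertex $v$ of generation $n$ and $z\in\R^d$, let $z_j$ be the point $x_v+r_vz$ in the frame of $v_j$. Thus $z_n=z$ and $z_{j-1}=\rho_{v_j}(z_j+y_{v_j})$. Say that the pair $(v,z)$ \emph{passes} if, for every $j<n$, the $j$th side tree satisfies $E(z_j)$ in the frame of $v_j$. By (M1),
\begin{align}\label{eq-spine}
\E\sum_{v\in\T_a,\ |v|=n}r_v^s\,1\{(v,z)\text{ passes}\}=\big(\cL_s[a,\varphi]^n1\big)(z).
\end{align}
The properties of these operators that we need, including $d-1<D<d$ and the limit of $D$ as $\delta\uparrow1/d$, are proved in Lemma~\ref{lem-operator} in the Appendix.

Fix $s>D$. For $a\in(1,a_0]$ put $\epsilon=a-1$, and let $E(y)$ be the event $\bar B(y,\epsilon)\not\subseteq\inte A_{1/a}$. By Lemma~\ref{lem-interior}, its probability decreases to $u(y)$ as $a\downarrow1$, for each $y\ne0$. By Lemma~\ref{lem-operator}(ii), we can fix $a$ so that \eqref{eq-spine} is summable in $n$ for every $z$.

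Let $Z$ be a finite $\epsilon$-net of $\bar B(0,L)$, with $L$ from Lemma~\ref{lem-size}. To each passing pair $(v,z)\in\T_a\times Z$ attach the ball $\bar B(x_v+r_vz,\epsilon r_v)$. Almost surely the $s$th powers of the radii have a finite sum. So the points lying in infinitely many of these balls form a set of zero $s$-dimensional Hausdorff measure.

On $\Omega_m$, let $x\in\partial V$ be a point other than an observation. In the coordinates of one of the $m$ trees, $x$ is the limit along a ray $(v_n)$ of $S_i$. By Lemma~\ref{lem-size}(iii), for infinitely many $n$ there is $z\in Z$ with $\|x-x_{v_n}-r_{v_n}z\|\le\epsilon r_{v_n}$. For $j<n$, the point $x$ then lies in $\bar B(z_j,\epsilon)$ in the frame of $v_j$. But $A_{1/a}(v_j)\subseteq V$ and $x\notin\inte V$, so $(v_n,z)$ passes.

Thus $\dim_H\partial V\le s$ on $\Omega_m$. Letting $m\to\infty$ and then $s\downarrow D$ gives $\dim_H\partial V\le D$ almost surely.

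\subsection{Lower bound for the Poisson set}

\begin{lemma}\label{lem-islands}
Let $d-1<s<D$. There are $a\in(1,a_0]$, $\kappa<\infty$ and an event $\mathcal I$ of positive probability on which the following holds. We have $A_a\subseteq\bar B(0,\kappa)$, and there is a compact set $F\subseteq A_{1/a}$ with $\dim_HF\ge s$, each point of which is a connected component of $A_a$.
\end{lemma}

\begin{proof}
For $a\in(1,a_0]$ put $\epsilon=a-1\le1$. This time let $E(y)$ be the event
\[
\|y\|\le1/\epsilon,\qquad A_a\subseteq\bar B(0,1/\epsilon),\qquad \operatorname{dist}(y,A_a)>4\epsilon,
\]
and call its probability $\varphi_a(y)$. Almost surely, a vertex outside $\T_1$ is also outside $\T_a$ for $a$ close to $1$. So Lemma~\ref{lem-size}(i) gives $A_a\to A$ in the Hausdorff metric, and $\varphi_a\uparrow u$ as $a\downarrow1$. By Lemma~\ref{lem-operator}(iii), we can fix $a$ so that $(\cL_s[1/a,\varphi_a]^n1)(0)\to\infty$.

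Work in $\T_a$, and put $\kappa=4/\epsilon$ and $\tau=\epsilon/\kappa$. Let $\mathbb Q$ be the law of the tree conditioned on $A_a\subseteq\bar B(0,\kappa)$. This event has positive probability, as $\varphi_a$ is not identically zero.

Call $v$ \emph{small} if it has no child with $\rho>\tau$ and $A_a(v)\subseteq\bar B(x_v,\epsilon r_v)$. This has a fixed probability $c_1>0$. The intensity $d\rho/\rho$ is scale invariant, so given that $v$ is small, the tree below $v$ is a $\mathbb Q$-tree scaled by $\tau r_v$.

Fix a generation $n$. \emph{Prune} the tree by deleting the strict descendants of the small vertices of generation $n$, recording which vertices were small. Call a vertex $v$ of generation $n$ \emph{good} if it is small, belongs to $\T_{1/a}$, and $(v,0)$ passes in the pruned tree. Deleting vertices preserves $E(y)$. So by (M1) and \eqref{eq-spine}, we can choose $n$ such that
\begin{align}\label{eq-super}
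\E\sum_{v\text{ good}}(\tau r_v)^s\ge c_1\tau^s\big(\cL_s[1/a,\varphi_a]^n1\big)(0)>1 .
\end{align}
By monotone convergence, the mean still exceeds $1$ if we keep only a large fixed number of good vertices, those with the largest scales.

Suppose $v$ is good. Restoring the pruned vertices enlarges the set of positions of its $j$th side tree by at most $\epsilon r_{v_j}$ in distance. This has two consequences.
\begin{itemize}
\item[(1)] Every vertex that does not descend from $v$ is farther than $3\epsilon r_v$ from $x_v$.
\item[(2)] We have $\|x_v\|\le1/\epsilon$, and every position is within $2/\epsilon+\epsilon$ of $x_v$. Hence $A_a\subseteq\bar B(0,\kappa)$.
\end{itemize}
The set of good vertices is determined by the pruned tree, and by (2) its being nonempty implies the event defining $\mathbb Q$. Therefore the mean in \eqref{eq-super} also exceeds $1$ under $\mathbb Q$. Moreover, under $\mathbb Q$ and given the pruned tree, the trees below the good vertices are independent rescaled $\mathbb Q$-trees.

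We may thus iterate. Start from $\bar B(0,\kappa)$, replace it by the balls $\bar B(x_v,\epsilon r_v)$ of the kept good vertices, and repeat the procedure in the $\mathbb Q$-tree below each of them. By (1) and (2), the new balls are disjoint, and their concentric doubles lie in the old ball. The vectors of radius ratios $(\tau r_v)$ are independent and identically distributed from one ball to the next.

For such a construction with more than one new ball on average, \citet[Theorem 1.1]{mauldin} show that the limit set $F$ is nonempty with positive probability. They also show that it then almost surely has dimension $\inf\{t:\E_{\mathbb Q}\sum(\tau r_v)^t\le1\}$, which is at least $s$.

All the centres are positions of vertices of $\T_{1/a}$, so $F\subseteq A_{1/a}$. By (1) and induction, the double of each ball meets $A_a$ only inside the ball itself. So each point of $F$ is enclosed by arbitrarily small spheres that miss $A_a$, and is a component of $A_a$.
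\end{proof}

\subsection{Lower bound for the KDE process}

It remains to find an isolated copy of Lemma~\ref{lem-islands} in almost every realization. We first show that the rightmost observation is infinitely often uncrowded. Write $x^{(1)}$ for the first coordinate of $x$, and set
\[
X_n^*=\max_{i\le n}X_i^{(1)},\qquad t_{n,i}=\frac{X_n^*-X_i^{(1)}}{h_n},\qquad Z_n=\sum_{i\le n}\omega(t_{n,i}),
\]
where $\omega(t)=(1+t)^{-q}$.

\begin{lemma}\label{lem-edge}
We have $\sup_n\E Z_n<\infty$. Hence $\liminf_nZ_n<\infty$ almost surely.
\end{lemma}

\begin{proof}
Let $\gamma_n=h_n/h_{n+1}=(1+1/n)^\delta$, and let $J_n=(Y_n^{(1)}-t_{n,M_n})_+$ be the advance of the maximum in units of $h_n$. Then
\[
Z_{n+1}\le\sum_{i\le n}\omega\big(\gamma_n(t_{n,i}+J_n)\big)+\omega\big((t_{n,M_n}-Y_n^{(1)})_+\big).
\]
Since $q\delta>1$, we can choose $\eta>0$ with $\lambda=q\delta(1-\eta)-(1+\eta)>0$. There is a constant $L'$ such that, for $t>L'$ and all large $n$,
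\[
\omega(\gamma_nt)\le\Big(1-\frac{q\delta(1-\eta)}n\Big)\omega(t),\qquad \E\,\omega\big((t-Y^{(1)})_+\big)\le(1+\eta)\omega(t).
\]
The second bound uses $\bP(\|Y\|>t)=o(t^{-q})$.

Let $Q_n=\#\{i:t_{n,i}\le L'\}$. The event $J_n\ge1$ has conditional probability at least $(Q_n/n)\bP(Y^{(1)}\ge L'+1)$. When it occurs, each of the $Q_n$ corresponding terms of the sum is reduced by at least a positive constant. Therefore
\begin{align*}
\E[Z_{n+1}\mid\F_n]\le\Big(1-\frac\lambda n\Big)Z_n+\frac{(1+\lambda)Q_n-cQ_n^2}{n}\le\Big(1-\frac\lambda n\Big)Z_n+\frac Cn .
\end{align*}
This bounds $\E Z_n$, and Fatou's lemma gives the last claim.
\end{proof}

Fix $s\in(d-1,D)$, and take $a,\kappa,\mathcal I$ from Lemma~\ref{lem-islands}. Let $\mathcal E$ be the event that $V$ contains a compact set of dimension at least $s$, each point of which is a component of $V$. This is an analytic property of the compact set $V$, so $\mathcal E$ is measurable after completion. Fix $M$, and choose $J\ge1$ with $M\,\E[R^q;R>J]\le1/2$.

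Condition on $\F_m$, suppose $Z_m\le M$, and use the coupling of Lemma~\ref{lem-compare}. Let $\mathcal H$ be the event that all $m$ sets $X_i+h_mA_a^{(i)}$, one for each copy of the tree, lie in the half-space $\{x^{(1)}\le X_m^*+Jh_m\}$. Then
\[
\bP(\mathcal H^c\mid\F_m)\le\sum_{i\le m}\bP(R>J+t_{m,i})\le Z_m\,\E[R^q;R>J]\le1/2 .
\]
In the tree attached to the rightmost observation, count the children $v$ of the root with these three properties:
\begin{itemize}
\item $v$ is joined to the root by a $1/a$-edge, with $\rho_v>1/2$ and $y_v^{(1)}>\kappa+2J+2$;
\item the tree below $v$ satisfies $\mathcal I$;
\item $\mathcal H$ holds once $v$ and its descendants are deleted.
\end{itemize}
The descendants of such a child lie in $\{x^{(1)}\ge X_m^*+(J+1)h_m\}$, so there is at most one. By the Mecke formula, the probability that there is one is at least
\[
c_M=\tfrac12\,\bP(\mathcal I)\,\alpha\log2\int_{y^{(1)}>\kappa+2J+2}k_{1/a}(y)\,dy>0 .
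\]
If there is one and $\Omega_m$ occurs, then the part of $V$ outside the half-space is at a positive distance from the rest. It lies between the rescaled sets $A_{1/a}(v)$ and $A_a(v)$, so $\mathcal E$ occurs.

Thus $\bP(\mathcal E\mid\F_m)\ge c_M-C_a/m$ on $\{Z_m\le M\}$. By Lemma~\ref{lem-edge} and L\'evy's zero--one law, $\bP(\mathcal E)=1$. Now let $s\uparrow D$. One-point components belong to $\partial V$, so the upper bound shows that they and $\partial V$ both have dimension $D$. Together with Lemma~\ref{lem-operator}, this proves Theorem~\ref{thm-boundary}. \qed

\section{Discussion}\label{sec-conc}

The classic and recursive rules look different when judged by the topological support of their limits. Judged by volume, they have the same threshold. In particular, under (A) and with a Gaussian kernel, switching to the recursive rule does not remove the restriction that compactness revealed. Every distribution with an everywhere positive density still has infinite Kullback--Leibler divergence to almost every draw from either prior. Within our class of kernels and bandwidths, the only remedy is a kernel with an infinite moment of order $1/\delta-d$.

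Several questions remain. We have no closed form for $D$. We expect that $D\to d-1$ as $\delta\downarrow0$, but have not proved it. Theorem~\ref{thm-boundary} also leaves out compactly supported kernels, and kernels whose moment of order $1/\delta$ is finite while all higher ones are infinite.

\appendix
\section*{Appendix 1}

\begin{lemma}\label{lem-operator}
Under the assumptions of Theorem~\ref{thm-boundary}, the following hold. In (ii) and (iii), the $\varphi_a$ are measurable with values in $[0,1]$, and converge pointwise off the origin.
\begin{itemize}
\item[(i)] $d-1<D<d$.
\item[(ii)] If $s>D$ and $\varphi_a\downarrow u$ as $a\downarrow1$, then for $a$ close to $1$ we have $\sum_n(\cL_s[a,\varphi_a]^n1)(z)<\infty$ for all $z$.
\item[(iii)] If $d-1<s<D$ and $\varphi_a\uparrow u$ as $a\downarrow1$, then for $a$ close to $1$ we have $(\cL_s[1/a,\varphi_a]^n1)(0)\to\infty$.
\item[(iv)] For fixed $k$ and $q>d$, we have $D\to d$ as $\alpha\downarrow d$.
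\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: two inequalities for the hitting probability.} Let $H=1-u$, and define
\[
T_\gamma g(y)=\alpha\int_0^1\rho^{-\gamma-1}(k*g)(y/\rho)\,d\rho .
\]
A change of variables gives, for $f,g\ge0$,
\begin{align}\label{eq-dual}
\int g\,\cL_sf=\int f\,u\,T_{d-s}g .
\end{align}
By Lemma~\ref{lem-size}(i), a point $y\ne0$ lies in $A$ exactly when it lies in $A_1(v)$ for some child $v\in\T_1$ of the root. The number of such children is Poisson with mean $T_0H(y)$, so $u=\exp(-T_0H)$ off the origin.

The function $k*H$ is radial and continuous. It is strictly positive by Lemma~\ref{lem-interior}, and it is at most $\bP(R+\|Y\|\ge\|y\|)$. Writing $\Phi$ for its radial profile, we have
\begin{align*}
u(y)=\exp\Big(-\alpha\int_{\|y\|}^\infty\Phi(t)\,\frac{dt}t\Big),\qquad \Gamma(y):=\|\nabla H(y)\|=\frac{\alpha\,u(y)\Phi(\|y\|)}{\|y\|}.
\end{align*}
So $0<u<1$ off the origin, and $u(y)\le C\|y\|^c$. Put $w_t(z)=1+\|z\|^t$ and $p=q-d+1$, so that $w=w_p$. Since $H(y)\le\bP(R\ge\|y\|)$ and $\E(R+\|Y\|)^q<\infty$,
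\begin{align}\label{eq-moments}
\sup Hw<\infty,\qquad \int Hw_{q-d}<\infty,\qquad \int\Gamma w<\infty .
\end{align}

The function $H$ is continuous with an integrable gradient, so $\nabla(k*H)=k*\nabla H$. As $k>0$ and $\nabla H$ points in opposite directions at $y$ and $-y$, we have the strict inequality $\|k*\nabla H\|<k*\Gamma$ everywhere. Integrate it along the half-line from $y$ to infinity, in the direction of $y$. This gives $\alpha\Phi(\|y\|)/\|y\|<T_1\Gamma(y)$. Also $-u\log u<1-u$. Hence, for $y\ne0$,
\begin{align}\label{eq-two}
u\,T_0H<H,\qquad u\,T_1\Gamma>\Gamma .
\end{align}

\emph{Step 2: eigenfunctions.} For $s\ge d-1$ and $0<t\le q$,
\begin{align}\label{eq-lyap}
\cL_sw_t(z)\le C\log(2+\|z\|)+\frac{\alpha}{s+t}\,\E\|z+Y\|^t=\Big(\frac\alpha{s+t}+o(1)\Big)w_t(z)
\end{align}
as $\|z\|\to\infty$. The bound $u(y)\le C\|y\|^c$ handles the case $s=0$.

We can write $\cL_sf(z)=\int F(x)k(x-z)\,dx$ with $|F|\le Cw\sup(|f|/w)$, and translation is continuous in $L^1(w\,dx)$. By the Arzel\`a--Ascoli theorem, $\chi\cL_s$ is compact for every continuous $\chi$ of compact support. So by \eqref{eq-lyap}, the essential spectral radius of $\cL_s$ is at most $\alpha/(s+p)\le\alpha/q<1$.

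We use the following form of the Krein--Rutman theorem \citep{nussbaum}. If a bounded operator preserves a closed cone with dense span, and its spectral radius exceeds its essential spectral radius, then the spectral radius is an eigenvalue with an eigenvector in the cone. Thus whenever $\Lambda(s)\ge1$, there is a nonzero $\psi\ge0$ with $\cL_s\psi=\Lambda(s)\psi$. It is strictly positive, because $k>0$ and $u>0$ off the origin.

Moreover, $\psi=O(w_t)$ for every $t$ with $(\alpha-s)_+<t\le p$. Indeed, by \eqref{eq-lyap} there is $\theta<1$ such that $\cL_sw_t\le\theta w_t$ and $\cL_sw\le\theta w$ outside some ball. Choose $C$ with $\psi\le Cw_t$ on that ball, and let $M=\sup(\psi-Cw_t)_+/w$. Outside the ball, $\psi\le\cL_s\psi\le Cw_t+\theta Mw$. So $M\le\theta M$, and $M=0$. In particular $\psi=o(w)$ at infinity.

\emph{Step 3: subsolutions.} Call a nonzero continuous $\phi\ge0$ of compact support a \emph{subsolution} for a positive operator $\cL$ if $\cL\phi>\phi$ on the closed support of $\phi$. In that case $\cL\phi\ge\lambda\phi$ for some $\lambda>1$, so the spectral radius exceeds $1$.

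Suppose a continuous $\psi>0$ satisfies $\psi=o(w)$ and $\cL\psi>\psi$ everywhere, and that $\cL w\le w$ outside a ball. Then $\phi=(\psi-\eta w)_+$ is a subsolution for small $\eta>0$. This is because $\cL\phi\ge\cL\psi-\eta\cL w>\psi-\eta w$, which holds outside the ball by assumption, and on the ball by compactness.

By Dini's theorem, a subsolution for $\cL_s$ remains one for $\cL_{s'}$ when $s'>s$ is close to $s$. If $s>0$ and $\varphi_a\uparrow u$, it likewise remains one for $\cL_s[1/a,\varphi_a]$ when $a$ is close to $1$.

\emph{Proof of (i).} The function $\Lambda$ is nonincreasing. Suppose $\Lambda(d)\ge1$, and take the eigenfunction $\psi=O(w_{q-d})$ from Step 2. By \eqref{eq-dual}--\eqref{eq-two},
\[
\Lambda(d)\int H\psi=\int\psi\,uT_0H<\int H\psi<\infty,
\]
which is a contradiction. So $\Lambda(d)<1$. The map $s\mapsto\cL_s$ is norm continuous at $s=d$, and the spectral radius is upper semicontinuous. Hence $D<d$.

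Next, \eqref{eq-dual} and \eqref{eq-two} give $\int\Gamma\,\cL_{d-1}^n1\ge\int\Gamma>0$ for all $n$. Since $\int\Gamma w<\infty$, this forces $\Lambda(d-1)\ge1$. For the corresponding eigenfunction,
\[
\Lambda(d-1)\int\Gamma\psi=\int\psi\,uT_1\Gamma>\int\Gamma\psi ,
\]
so $\Lambda(d-1)>1$. By Step 3 there is a subsolution for $\cL_{d-1}$, and hence for $\cL_s$ with some $s>d-1$. Thus $D>d-1$.

\emph{Proof of (ii).} Since $\Lambda(s)<1$, it suffices to show that $\cL_s[a,\varphi_a]\to\cL_s$ in norm. Replacing $k_a$ by $k$ changes the operator by at most $C\int(k_a-k)w$ in norm, and this tends to $0$. The remaining difference is a positive operator. Its value at $w$ is bounded uniformly in $a$ and $z$, because $(\varphi_a-u)w\le Hw$ is bounded. That value also tends to $0$ locally uniformly, by Dini's theorem. After division by $w$ the convergence is uniform.

\emph{Proof of (iii).} Choose $s'\in(s,D)$, and let $\psi$ be the eigenfunction of $\cL_{s'}$. Then $\cL_s\psi>\cL_{s'}\psi\ge\psi$. By Step 3, for $a$ close to $1$ the operator $\cL=\cL_s[1/a,\varphi_a]$ has a subsolution $\phi$, which we scale so that $\phi\le1$. The function $\cL\phi$ is positive somewhere, and hence everywhere because $k_{1/a}>0$. So $\cL^n1(0)\ge\lambda^{n-1}\cL\phi(0)\to\infty$.

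\emph{Proof of (iv).} We have $\int T_0H=(\alpha/d)\int H$ and $T_0H=-\log(1-H)\ge H+H^2/2$. Thus $\int H^2\le2(\alpha/d-1)\int H$. The integral $\int H=\E\Leb(A)$ stays bounded as $\alpha\downarrow d$, by the moment bound in the proof of Lemma~\ref{lem-size} applied to $\T_1$. So $H\to0$ in $L^2$.

Fix $s\in(d-1,d)$, and let $\cL^0$ be the operator \eqref{eq-L} with $\alpha=d$ and $u\equiv1$. Since $\cL^01=d/s>1$, Step 3 with $\psi=1$ gives a subsolution $\phi$ for $\cL^0$. By the Cauchy--Schwarz inequality,
\[
\cL_s\phi\ge\cL^0\phi-d\,(\sup\phi)\int_0^1\rho^{s-1}\min\big\{1,\rho^{-d/2}\|H\|_2\|k\|_2\big\}\,d\rho ,
\]
and the last term tends to $0$. So for $\alpha$ close to $d$, $\phi$ is a subsolution for $\cL_s$, and $D\ge s$.
\end{proof}

\end{document}
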